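\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\interm}{\operatorname{in}_{\succ}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}
\def\hyperF#1#2{{}_{#1}\kern-.05emF_{#2}}

\title{A short proof that Muirhead's operators for $\hyperF{1}{1}$
form a Gr\"obner basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{hntt} showed that Muirhead's $m$ operators for the hypergeometric
function $\hyperF{1}{1}$ of a matrix argument form a Gr\"obner basis in the
ring of differential operators with rational function coefficients, so that
the system has rank $2^m$. Their proof combines a computer verification for
$m=2$ with a term-by-term calculation for larger $m$. We give a short,
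self-contained proof for every $m$, all complex parameters and every graded
term order. It rests on one observation: the interaction between two variables
in Muirhead's operators is differentiation with respect to their sum, with
their product held fixed.
\end{abstract}

\section{Introduction}

The distribution function of the largest root of a Wishart matrix is an
elementary factor times a hypergeometric function $\hyperF{1}{1}$ of a matrix
argument (\citet{constantine}). \citet{muirhead} found $m$ second order
operators $g_1,\dots,g_m$ in the roots $y_1,\dots,y_m$ of the argument which
annihilate this function. \citet{hntt} used them to evaluate the distribution
by the holonomic gradient method of \citet{hgd}. The main theoretical result of
that work, its Theorem 2, says that $g_1,\dots,g_m$ form a Gr\"obner basis and
that the $2^m$ square-free derivatives are the standard monomials. The theorem
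also underlies the algebraic study of the system by \citet{gls}.

The difficulty in the theorem is the evaluation of the commutator $[g_i,g_j]$.
In \cite{hntt} the formula for it is checked for $m=2$ with the software
{\tt Risa/Asir}. For $m>2$, three further commutators are expanded and the
resulting rational coefficients are compared. Buchberger's criterion for
differential operators then finishes the proof. Related formulas appear in
several other places, where they are left to direct calculation. For
$\hyperF{2}{1}$ see Theorem 3 of \citet{htt}, and Lemma 9.9 of \citet{iko} as
discussed in \cite{hntt}. A relation of the same shape is central to the work
of \citet{dubedat} on Schramm--Loewner evolutions, and it appears as (2.3) in
\citet{chw}, who show that the associated system in $m$ variables has $2^m$
independent solutions.

Our purpose is to replace the calculation by an explanation. The operator $g_i$
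consists of a Kummer operator in $y_i$ and the vector fields
\[
d_{ij}=\frac{y_i\partial_i-y_j\partial_j}{y_i-y_j},\qquad j\neq i .
\]
In the coordinates $s=y_i+y_j$ and $p=y_iy_j$, the field $d_{ij}$ is just
$\partial/\partial s$. The case $m=2$ then comes from the fact that a certain
operator has coefficients independent of $s$. The general case needs, in
addition, one bracket of two vector fields that differ in a single component.
The only rational function we differentiate in either step is a linear one.
The proof uses no computer algebra and quotes no result on Gr\"obner bases or
hypergeometric functions.

The statements proved below, and the plan of passing through the commutator,
are those of \cite{hntt}. Elementary symmetric functions of all the roots were
already used as coordinates by \citet{muirhead}; for their relation to
divided-difference vector fields see \citet{zemel}. What we add is their use
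for two or three roots at a time, which makes the commutator transparent.
Sorting a commutator into terms with two and three indices is familiar from the
equations of \citet{kz}, and our last step is the usual reordering argument
from the proof of the Poincar\'e--Birkhoff--Witt theorem.

Section \ref{sec:preliminaries} fixes the notation, and Section \ref{sec:dim2}
treats two variables. Section \ref{sec:general} proves the Gr\"obner basis
theorem and then recovers the other theorem of \cite{hntt}, on the Pfaffian
system at infinity. Section \ref{sec:discussion} comments on the scope of the
argument.

\section{Preliminaries}
\label{sec:preliminaries}

Fix $m\ge1$ and $a,c\in\C$. Write $[m]=\{1,\dots,m\}$,
$\partial_i=\partial/\partial y_i$, $K=\C(y_1,\dots,y_m)$ and
$R=K\langle\partial_1,\dots,\partial_m\rangle$. Muirhead's operators are
\begin{equation}
\label{eq:g}
g_i=y_i\partial_i^2+(c-y_i)\partial_i
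+\frac12\sum_{j\neq i}\frac{y_j}{y_i-y_j}(\partial_i-\partial_j)-a,
\qquad i\in[m],
\end{equation}
and $I=Rg_1+\dots+Rg_m$ is the left ideal they generate. The $j$-th summand in
\eqref{eq:g} equals $d_{ij}-\partial_i$. Hence, with $b=c-(m-1)/2$,
\begin{equation}
\label{eq:split}
g_i=L_i+\frac12\sum_{j\neq i}d_{ij},\qquad
L_i=y_i\partial_i^2+(b-y_i)\partial_i-a .
\end{equation}
This is Muirhead's original form of the operator. We prefer it because
$d_{ij}=d_{ji}$.

An element $P\in R$ has a unique expression $\sum_\alpha f_\alpha\partial^\alpha$
with $f_\alpha\in K$ and $\alpha\in\N^m$, where $\N=\{0,1,\dots\}$. Let $R_r$ be
the left $K$-vector space of operators of order at most $r$, with $R_r=0$ for
$r<0$. Let $\succ$ be a \emph{graded} term order, that is, one which compares
total degrees first. The graded lexicographic order used in \cite{hntt} is an
example. For $P\neq0$, the initial monomial $\interm P$ is the largest
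$\partial^\alpha$ with $f_\alpha\neq0$. By the Leibniz rule
$\interm(PP')=\interm P\cdot\interm P'$, and by \eqref{eq:g}
$\interm g_i=\partial_i^2$.

The initial ideal of $I$ is the monomial ideal generated by the $\interm P$,
$0\neq P\in I$, and the monomials outside it are called standard. A subset of
$I$ is a Gr\"obner basis if its initial monomials generate the initial ideal.
We say that $I$ is zero-dimensional if $\dim_K R/I<\infty$. Finally,
$\partial_J=\prod_{j\in J}\partial_j$ for $J\subset[m]$, and $\varepsilon_i$ is
the $i$-th unit vector of $\N^m$.

An identity in $R$ can be checked on any non-empty open subset of $\C^m$. We
work near a point with distinct coordinates. There we may replace any two or
three of the $y_i$ by their elementary symmetric functions, because the
Jacobian is a Vandermonde determinant up to sign.

\section{The commutator for dimension two}
\label{sec:dim2}

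This section involves only $y_1$ and $y_2$. Put
\[
s=y_1+y_2,\qquad p=y_1y_2,\qquad \delta=y_1-y_2,\qquad \varphi=s/\delta^2 .
\]
The definition of $d_{12}$ gives at once
\begin{equation}
\label{eq:d}
d_{12}(s)=1,\qquad d_{12}(p)=0,\qquad d_{12}(\delta)=\varphi\delta .
\end{equation}
The first two equations say that $d_{12}=\partial_s$ in the coordinates $(s,p)$.

\begin{lemma}
\label{lem:two}
$[L_1-L_2,\,d_{12}]=-\varphi\,(L_1-L_2)$.
\end{lemma}

\begin{proof}
Since $s$ and $p$ are affine functions of $y_1$, the chain rule gives
$\partial_1=\partial_s+y_2\partial_p$ and
$\partial_1^2=\partial_s^2+2y_2\partial_s\partial_p+y_2^2\partial_p^2$. Thus
\[
L_1=y_1(\partial_s^2-\partial_s)+y_2(p\partial_p^2+b\partial_p)
+(2p\partial_s\partial_p+b\partial_s-p\partial_p-a),
\]
and $L_2$ is the same with $y_1$ and $y_2$ exchanged. Subtracting,
\[
L_1-L_2=\delta Q,\qquad Q=\partial_s^2-\partial_s-p\partial_p^2-b\partial_p .
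\]
The coefficients of $Q$ do not depend on $s$, so $Q$ commutes with
$d_{12}=\partial_s$. Therefore
$[\delta Q,d_{12}]=-d_{12}(\delta)\,Q=-\varphi\,\delta Q$.
\end{proof}

For $m=2$ we have $g_i=L_i+\frac12d_{12}$, and the lemma says that
$[g_1,g_2]=-\frac12\varphi(g_1-g_2)$. This is the identity checked by computer
in \cite{hntt}.

\section{The Gr\"obner basis and the Pfaffian system for a general dimension}
\label{sec:general}

We first extend the commutator formula to all $m$.

\begin{lemma}
\label{lem:commutator}
For distinct $i,j\in[m]$,
\[
[g_i,g_j]=-\frac12\,\frac{y_i+y_j}{(y_i-y_j)^2}\,(g_i-g_j).
\]
\end{lemma}

\begin{proof}
After renumbering, $(i,j)=(1,2)$. For $k\ge3$ put $X_k=d_{12}+d_{1k}$ and
$Y_k=d_{12}+d_{2k}$. Operators in disjoint sets of variables commute, so
\eqref{eq:split} gives
\begin{align*}
[g_1,g_2]&=\frac12[L_1-L_2,\,d_{12}]+\frac14\sum_{k\ge3}[X_k,Y_k],\\
g_1-g_2&=(L_1-L_2)+\frac12\sum_{k\ge3}(X_k-Y_k).
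\end{align*}
By Lemma \ref{lem:two}, it remains to show that $[X_k,Y_k]=-\varphi(X_k-Y_k)$.

Replace $y_1,y_2,y_k$ by their elementary symmetric functions $e_1=s+y_k$,
$e_2=p+sy_k$, $e_3=py_k$. By \eqref{eq:d},
$d_{12}=\partial_{e_1}+y_k\partial_{e_2}$. By symmetry,
$d_{1k}=\partial_{e_1}+y_2\partial_{e_2}$ and
$d_{2k}=\partial_{e_1}+y_1\partial_{e_2}$. Hence
\[
X_k=2\partial_{e_1}+(y_2+y_k)\partial_{e_2},\qquad
Y_k=2\partial_{e_1}+(y_1+y_k)\partial_{e_2},\qquad
X_k-Y_k=-\delta\,\partial_{e_2}.
\]
Since $d_{1k}(y_1+y_k)=d_{2k}(y_2+y_k)=1$ and $d_{12}(y_k)=0$, we obtain
\[
[X_k,Y_k]=\bigl(X_k(y_1+y_k)-Y_k(y_2+y_k)\bigr)\partial_{e_2}
=d_{12}(\delta)\,\partial_{e_2}=\varphi\delta\,\partial_{e_2}
=-\varphi(X_k-Y_k).\qedhere
\]
\end{proof}

The main theorem follows by reordering products of the $g_i$.

\begin{theorem}[Theorem 2 of \cite{hntt}]
\label{th:gbasis}
Let $m\ge1$ and $a,c\in\C$, and let $\succ$ be a graded term order. Then
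$\{g_1,\dots,g_m\}$ is a Gr\"obner basis of $I$ in $R$, with initial ideal
$\langle\partial_1^2,\dots,\partial_m^2\rangle$. The standard monomials are the
$\partial_J$, $J\subset[m]$, and their classes form a $K$-basis of $R/I$. In
particular $I$ is zero-dimensional and $\dim_KR/I=2^m$.
\end{theorem}

\begin{proof}
For $J\subset[m]$ and $\alpha\in\N^m$ let
\[
B_{J,\alpha}=\partial_J\,g_1^{\alpha_1}\cdots g_m^{\alpha_m},
\qquad\text{so that}\qquad
\interm B_{J,\alpha}=\partial_J\partial^{2\alpha}.
\]
Every monomial is of the form $\partial_J\partial^{2\alpha}$ in exactly one
way. By triangularity, the $B_{J,\alpha}$ of order at most $r$ form a $K$-basis
of $R_r$ for each $r$. Let $V\subset I$ be the $K$-span of the $B_{J,\alpha}$
with $\alpha\neq0$.

We show by induction on $r$ that $R_rg_i\subset V$ for all $i$. This is trivial
for $r<0$. Take $B_{J,\alpha}\in R_r$, and in the product $B_{J,\alpha}g_i$
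move the last factor to the left until the product becomes
$B_{J,\alpha+\varepsilon_i}\in V$. By Lemma \ref{lem:commutator}, each exchange
of adjacent factors $g_j,g_i$ leaves an error in which these two factors are
replaced by $fg_j-fg_i$ for some $f\in K$. The error is therefore a difference
of two products, each of order at most $r$ and each ending in some $g_l$. So it
lies in $\sum_lR_{r-2}\,g_l$, which is contained in $V$ by the induction
hypothesis. This completes the induction, and we conclude that $I=V$.

The $B_{J,\alpha}$ have distinct initial monomials. Hence the initial monomials
of the non-zero elements of $I=V$ are exactly the
$\partial_J\partial^{2\alpha}$ with $\alpha\neq0$, that is, the monomials
divisible by some $\partial_i^2=\interm g_i$. The remaining basis elements
$B_{J,0}=\partial_J$ span a complement of $I$ in $R$.
\end{proof}

For completeness we also derive the second theorem of \cite{hntt}. By Theorem
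\ref{th:gbasis} there are unique $2^m\times2^m$ matrices $P_i(y)$ over $K$ with
\[
\partial_i\partial_J\equiv\sum_{J'\subset[m]}P_i(y)_{J,J'}\,\partial_{J'}
\pmod I .
\]
They are the coefficient matrices of the Pfaffian system for
$\vec F=(\partial_JF)_J$, where $F$ is any solution of $g_1F=\dots=g_mF=0$. Fix
a constant $n$ (the degrees of freedom) and distinct non-zero numbers
$\beta_1,\dots,\beta_m$. The holonomic gradient method integrates the ordinary
differential equation $d\vec G/dx=P_\beta\vec G$ satisfied by
$\vec G=e^{-x\sum_i\beta_i}x^{mn/2}\vec F(\beta x)$, where
\[
P_\beta=\Bigl(\frac{mn}{2x}-\sum_i\beta_i\Bigr)\Id+\sum_i\beta_iP_i(\beta x).
\]

\begin{theorem}[Theorem 3 of \cite{hntt}]
\label{th:infinity}
For distinct non-zero $\beta_1,\dots,\beta_m$ we have $P_\beta=A_0+O(1/x)$ as
$x\to\infty$. The matrix $A_0$ depends only on $\beta$, and its $2^m$
eigenvalues are $-\sum_{i\notin J}\beta_i$, $J\subset[m]$.
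\end{theorem}

\begin{proof}
As in \cite{hntt} we isolate the terms that do not decay, but an induction
replaces the explicit expansion used there. Let $M$ be the $\C$-span of the
non-empty products of the functions $1/y_i$ and $1/(y_i-y_j)$. It is closed
under multiplication and differentiation, and its elements are $O(1/x)$ at
$y=\beta x$. Dividing \eqref{eq:g} by $y_i$ gives
\[
\partial_i^2\equiv\partial_i-\frac1{y_i}(c\,\partial_i-a)
-\frac12\sum_{j\neq i}\Bigl(\frac1{y_i-y_j}-\frac1{y_i}\Bigr)
(\partial_i-\partial_j)\pmod I .
\]
If $\alpha_i\ge2$, multiplication on the left by
$\partial^{\alpha-2\varepsilon_i}$ shows that
$\partial^\alpha-\partial^{\alpha-\varepsilon_i}$ belongs to
$I+\sum_{|\gamma|<|\alpha|}M\partial^\gamma$. By induction on $|\alpha|$,
\[
\partial^\alpha-\partial_{\supp\alpha}\in I+\sum_JM\partial_J,
\qquad \supp\alpha=\{i\mid\alpha_i>0\}.
\]
Thus $P_i-E_i$ has entries in $M$, where $E_i$ has entry $1$ at each position
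$(J,J\cup\{i\})$ and $0$ elsewhere. So $A_0=\sum_i\beta_i(E_i-\Id)$. When the
subsets are listed by increasing size, this matrix is triangular with diagonal
entries $-\sum_{i\notin J}\beta_i$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The value of the coefficient $1/2$ in \eqref{eq:split} plays no role, because
the terms with two indices and those with three indices satisfy the required
identity separately. If it is replaced by any $\kappa\in\C$, the same proof
gives $[g_1,g_2]=-\kappa\varphi(g_1-g_2)$, and Theorem \ref{th:gbasis} remains
true.

Like the original theorem, our result concerns rational function coefficients.
It does not describe the system on the hyperplanes $y_i=0$ and $y_i=y_j$. The
ideal of the Weyl algebra obtained by clearing denominators in the $g_i$ is in
fact not holonomic for $m=4$ (a result of Kondo; see \cite{gls}). Since
$d_{ij}$ has no pole in the coordinates $(s,p)$, it is natural to ask whether
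these coordinates also help with the conjecture of \citet{gls} on the
characteristic variety of the Weyl closure of that ideal.

\end{document}
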